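# THE LAST ITERATE CAN ADAPT TO EVERY CONVEX FUNCTION: INSTANCE-WISE RATES UNDER ANY STOPPING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can one untuned stochastic gradient run be stopped at an arbitrary time and return an iterate that is nearly as good as the objective at hand allows? We show that it can, for every convex function and in any dimension. Our stepsize rule tests whether the iterates leave a ball. With probability $1-\delta$, **every** iterate $x_t$ is as good as the worst $\varepsilon_t$-stationary point, up to a negligible term, where $\varepsilon_t=\tilde O(t^{-1/2})$. This is the local minimax benchmark, and it contains the convex, strongly convex and all intermediate rates. With momentum, $t\varepsilon_t^2=O(\log t\cdot\log(\log t/\delta))$. We prove that **every** algorithm needs $\log t\cdot\log(1/\delta)$, which matches once $\delta\le1/\log t$. We also prove that stepsizes computed from gradient norms, such as those of AdaGrad, lose a polynomial factor.

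## 1 INTRODUCTION

Adaptive methods such as AdaGrad (Duchi et al., 2011) promise to replace knowledge of the problem by information in the gradient history. In practice one makes a single run, stops it by looking at the data, and keeps the current iterate. A guarantee for this procedure should cover the last iterate at all times, and the algorithm should not be told the function class.

Our starting point is Anonymous (n.d.), which seeks such guarantees for

$$x_{t+1}=x_t-\eta_tg_t,\qquad \eta_t\propto\Big(b+\sum_i\|g_i\|^\gamma\Big)^{-\nu},\tag{FlexAdaGrad-Norm}$$

on strongly convex, convex and nonconvex objectives. Here $\nu>1/2$, and the sum may or may not include the current gradient.

### 1.1 Motivation

#### 1.1.1 One Run for All Function Classes

The right exponent is $1/2$ for convex functions and $1$ for strongly convex functions. Other growth conditions have their own exponents. Two issues remain.

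- **Issue 1:** Existing time-uniform last-iterate results reach these exponents with a different schedule for each class. In Anonymous (n.d.), the side conditions keep even the strongly convex exponent below $1/2$.[^1]
- **Issue 2:** Methods that adapt to unknown curvature control an averaged or selected output. Their guarantees do not cover the point at which a run happens to be interrupted.

[^1]: We use none of its results. Its Proposition 3.1 fails as stated: if $\|g_t\|\equiv1$, the admissible values $\gamma=1$, $\eta=3/4$, $\beta=1/4$ (in its notation) give a harmonic series.

#### 1.1.2 What the Gradient History Should Measure

Gradient norms cannot distinguish steady drift from oscillation around a minimizer, whatever the exponent $\gamma$. Drift calls for a larger stepsize, and oscillation for a smaller one. Raising the stepsize is risky, since the run may be stopped just afterwards. This leads to our **question:**

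*Can a rule based on the gradient history keep the **last iterate** near-optimal for **every convex function**, at **every time**, and what does this cost?*

### 1.2 Our Contributions

Let $\omega_f(\varepsilon)$ be the largest optimality gap of an $\varepsilon$-stationary point of $f$. After $t$ stochastic gradients bounded by $Q$, an error of order $\omega_f(cQ/\sqrt t)$ is unavoidable on $f$ or on a linear perturbation of it (Proposition 2.4).

**Theorem 1.1 (Informal).** *Fix any $q\ge2$. There is a method that, for every convex $f$, satisfies with probability $1-\delta$*

$$f(x_t)-f^*\le\omega_f\Big(CQ\sqrt{H_t/t}\Big)+O(t^{-q})\qquad\text{for all }t\ge1.$$

1. *With momentum, $H_t=\log t\cdot\log(\log t/\delta)$. In the leading term, $Q^2t$ can be replaced by the AdaGrad accumulator $\sum_{i<t}\|g_i\|^2$.*
2. *For plain SGD with an adaptive scalar stepsize, $H_t=\log t\cdot\log(t/\delta)$.*
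3. *Every algorithm needs $H_t\gtrsim\log t\cdot\log(1/\delta)$.*
4. *For fixed $\delta$, every scalar stepsize rule needs $H_t\gtrsim\log^{3/2}t$, so momentum provably helps. Rules that use only gradient norms lose a power of $t$.*

| Method | Objective | Rate | Point | Time |
|---|---|---|---|---|
| SGD (Li et al., 2026) | smooth convex | $\sqrt{\log^{1+c}t/t}$ | last | any |
| SGD (Chen et al., 2026) | SC, known $\mu$ | $\log\log t/t$ | last | any |
| Carmon & Hinder (2022) | convex; SC, unknown $\mu$ | $\tilde O(t^{-1/2})$; $\tilde O(t^{-1})$ | output | fixed |
| Zhu et al. (2016) | convex, $d=1$ | local modulus, up to logs | output | fixed |
| **ExitGrad-SGD** | convex, any $d$ | $\omega_f(C\log t/\sqrt t)$ | **last** | **any** |
| **ExitGrad-HB** | convex, any $d$ | $\omega_f(C\sqrt{\log t\log\log t/t})$ | **last** | **any** |

Table 1: Rates at fixed confidence. "SC" means strongly convex. Noise assumptions differ between rows, and our $O(t^{-q})$ term is omitted.

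### 1.3 Related Works

**Almost sure and time-uniform convergence.** Sebbouh et al. (2021), Liu & Yuan (2022) and Ou et al. (2026) give almost sure rates for SGD and its variants. Chen et al. (2026) and Li et al. (2026) give sharp time-uniform rates for schedules tuned to one class. On that class, such schedules beat our bounds by logarithmic factors. No single schedule is near-optimal on both classes (Theorem 3.8).

**Last-iterate convergence.** For nonsmooth problems, the best anytime rates of fixed schedules are $\sqrt{\log t/t}$ (Kornowski & Shamir, 2026) and, with known strong convexity, $\log t/t$ (de Feo, 2026). Ou & Wang (2026) show that the last iterate of AdaGrad has no uniform rate. Our momentum step is the averaging scheme of Nesterov & Shikhman (2015) and Cutkosky (2019). Lemma A.2 uses the moving comparator of Zamani & Glineur (2025), and is a nonsmooth counterpart of an inequality of Li et al. (2026).

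**Adaptation to the objective.** The local minimax benchmark is due to Zhu et al. (2016), whose adaptive algorithm is one-dimensional. Juditsky & Nesterov (2014), van Erven & Koolen (2016) and Carmon & Hinder (2022) adapt to unknown curvature. Davis & Drusvyatskiy (2018) and Foster et al. (2019) compute nearly stationary outputs from $\tilde O(\varepsilon^{-2})$ samples. To our knowledge, no earlier method attains the benchmark at all of its iterates.

**Displacement tests.** Pesme et al. (2020) use distance travelled to decide when to reduce the stepsize, and Ivgi et al. (2023) use it to estimate the distance to a minimizer. The idea that leaving a ball certifies a decrease appears in nonconvex optimization (Fang et al., 2019). Our potential resembles those of stochastic trust-region methods (Chen et al., 2018), which require estimates of function values. We use none.

## 2 Preliminary

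**Notation.** $\Pi$ is the projection onto the feasible set, and $\mathbb E_t$ is expectation given everything that precedes $g_t$. We write $\Delta(x)=f(x)-f^*$ and $S_t=\sum_{i<t}\|g_i\|^2$.

### 2.1 Problem set up

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ over a closed convex set $\mathcal X$, which may be all of $\mathbb R^d$. We assume $f^*=\inf_{\mathcal X}f>-\infty$. The *iterate* $x_t\in\mathcal X$ always means the point at which the $t$-th gradient is requested.

**Assumption 2.1.** *The oracle satisfies $\mathbb E_t[g_t]\in\partial f(x_t)$ and $\|g_t\|\le Q$. Its law may depend on the past.*

**Definition 2.2.** *A point $u\in\mathcal X$ is $\varepsilon$-stationary if $f(y)\ge f(u)-\varepsilon\|y-u\|$ for all $y\in\mathcal X$. The modulus of $f$ is*

$$\omega_f(\varepsilon)=\sup\{\Delta(u):u\text{ is }\varepsilon\text{-stationary}\}\in[0,\infty].$$

Equivalently, $u$ minimizes $f-\langle s,\cdot\rangle$ on $\mathcal X$ for some $\|s\|\le\varepsilon$.

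**Remark 2.3.** Suppose the solution set $X^*$ is nonempty. An $\varepsilon$-stationary point satisfies $\Delta(u)\le\varepsilon\operatorname{dist}(u,X^*)$. We record the standard cases.

- If $\mathcal X$ has diameter $D$, then $\omega_f(\varepsilon)\le D\varepsilon$.
- If $X^*$ is bounded, then $\omega_f(\varepsilon)=o(\varepsilon)$. Indeed, $\Delta/\operatorname{dist}(\cdot,X^*)$ is bounded away from zero outside each neighborhood of $X^*$.
- If $\Delta\ge\mu\operatorname{dist}(\cdot,X^*)^p$ with $p>1$, then $\omega_f(\varepsilon)\le(\varepsilon^p/\mu)^{1/(p-1)}$. If $p=1$, then $\omega_f(\varepsilon)=0$ for $\varepsilon<\mu$.
- If $f$ is $\mu$-strongly convex, then $\omega_f(\varepsilon)\le\varepsilon^2/(2\mu)$.

The next statement, a version of the two-point bound of Zhu et al. (2016), justifies this benchmark. It is proved in Appendix B.

**Proposition 2.4.** *Let $\mathcal X$ be compact, and let the subgradients of $f$ on $\mathcal X$ have norm at most $Q/2$. For every $t$ there are a linear perturbation $\tilde f$ of $f$ and oracles satisfying Assumption 2.1 with the following property. Any output computed from $t$ gradients has expected error at least $\frac14\omega_f(Q/(6\sqrt t))$ on $f$ or on $\tilde f$.*

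## 3 Main results

Section 3.1 describes the method and its key property. Section 3.2 gives the rates, and Section 3.3 gives the lower bounds. The proofs are in Appendix C.

### 3.1 The Exit Test

ExitGrad takes $x_1$, the bound $Q$, a confidence level $\delta\in(0,1/2]$, an arbitrary scale $a>0$ and an integer $q\ge1$. It maintains three quantities:

- an *anchor* $x$, initially $x_1$;
- a *risk level* $\beta$, initially $0$, which measures how far $f$ may rise in one round;
- a *budget* $v$ for the squared gradient norms in one round.

There are two variants, SGD and HB.

**Epoch $k=1,2,\dots$** Put $n=2^k$ and $R_k=60qk$, and add $a4^{-qk}$ to $\beta$. Set

$$\begin{aligned}
\text{SGD:}\quad&\ell_k=\log(6k^2R_k2^k/\delta),&&v=Q^2\max\{n,\ell_k\},\\
\text{HB:}\quad&\ell_k=\log(6k^2R_k/\delta),&&v=Q^2\ell_k.
\end{aligned}$$

Then run $R_k$ rounds.

**One round.** Put

$$\Gamma=\sqrt{v\ell_k},\qquad r=\frac{n\beta}{\Gamma},\qquad\eta=\frac r{60\Gamma},\qquad z_0=y_{-1}=x.$$

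For $i=0,1,\dots$, request a gradient $g_i$ at $y_i$ and set $z_{i+1}=\Pi(z_i-\eta g_i)$, where

$$y_i=z_i\quad\text{(SGD)},\qquad\qquad y_i=\frac{(n+i)y_{i-1}+z_i}{n+i+1}\quad\text{(HB)}.$$

Stop at the first $N$ for which one of the following conditions holds, checking them in order.

| Outcome | Condition | New $\beta$ | New $v$ (HB only) |
|---|---|---|---|
| exit | $\lVert z_N-x\rVert\ge r$ | $2\beta$ | $v$ |
| noisy | $\sum_{i<N}\lVert g_i\rVert^2>v$ | $\beta/2$ | $2v$ |
| quiet | $N=n$ | $\beta/2$ | $\max\{v/2,Q^2\ell_k\}$ |

The new anchor is $x^+=z_N$ for SGD and $x^+=y_{N-1}$ for HB.

The iterates $x_t$ are the points $y_i$, listed in order. Thus ExitGrad-SGD is ordinary projected SGD whose stepsize depends on past gradients, and it has no noisy rounds. When $\mathcal X=\mathbb R^d$, a round of ExitGrad-HB is the heavy-ball recursion

$$y_{i+1}=y_i+\frac{n+i}{n+i+2}(y_i-y_{i-1})-\frac{\eta}{n+i+2}g_i.$$

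**Proposition 3.1.** *Under Assumption 2.1, consider a round of either variant in epoch $k$. Given the past, the following hold with probability at least $1-3e^{-\ell_k}$.*

1. *All iterates of the round, and $x^+$, have gap at most $\Delta(x)+5\beta$.*
2. *If the round exits, then $\Delta(x^+)\le\Delta(x)-12\beta$.*
3. *If the round is quiet, then $\Delta(x^+)\le\frac34\Delta(x)+\frac14\omega_f(126\Gamma/n)+3\beta$.*

Consequently the potential $\Delta(x)+12\beta$ bounds the gap of every iterate in the round, and the round does not increase it. Each doubling of the risk level is paid for by a decrease of $f$ that has already occurred. This is why the run can be interrupted at any time.

### 3.2 Convergence Rates for ExitGrad

Write

$$\zeta_t=7a\big(1+\Delta(x_1)/a\big)^2(480q/t)^q.$$

Below, $C$ depends only on $q$.

**Theorem 3.2 (last-iterate rate with momentum).** *Under Assumption 2.1, with probability at least $1-\delta$, ExitGrad-HB satisfies for all $t\ge1$*

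$$\Delta(x_t)\le\omega_f\Big(C\,\frac{\sqrt{H_tS_t}+QH_t}{t}\Big)+\zeta_t,\qquad H_t=\log(3t)\log\frac{\log(3t)}\delta.$$

**Theorem 3.3 (last-iterate rate for plain SGD).** *Under Assumption 2.1, with probability at least $1-\delta$, ExitGrad-SGD satisfies for all $t\ge1$*

$$\Delta(x_t)\le\omega_f\Big(CQ\sqrt{H_t/t}\Big)+\zeta_t,\qquad H_t=\log(3t)\log\frac{3t}\delta.$$

Each bound holds on a single event, so it also holds at any finite random time. For $\omega_f(\varepsilon)\le D\varepsilon$, the leading term of Theorem 3.2 is, up to logarithms, the bound $D\sqrt{S_t}/t$ that AdaGrad provides for its averaged iterate.

**Corollary 3.4 (almost sure rates).** *With $\zeta_t$ replaced by $O(t^{-q})$, both theorems hold almost surely. Let $h_t=\log t\log\log t$ for HB and $h_t=\log^2t$ for SGD. Then, almost surely:*

1. *If $X^*$ is nonempty and bounded, then $\Delta(x_t)=o(\sqrt{h_t/t})$.*
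2. *If $f$ is $\mu$-strongly convex, then $\limsup_t t\Delta(x_t)/h_t\le CQ^2/\mu$. For HB, $Q^2$ can be replaced by $\limsup_tS_t/t$.*
3. *Under growth of order $p>1$, $\Delta(x_t)=O\big((h_t/t)^{p/(2p-2)}+t^{-q}\big)$. For $p=1$, $\Delta(x_t)=O(t^{-q})$.*

The same stepsize rule also has a guarantee without convexity.

**Proposition 3.5 (best-iterate rate).** *Let $\mathcal X=\mathbb R^d$ and let $f$ be $M$-smooth, possibly nonconvex. Suppose $\mathbb E_t[g_t]=\nabla f(x_t)$ and $\|g_t\|\le Q$. Almost surely on the event that its iterates are bounded, ExitGrad-SGD satisfies*

$$\min_{i\le t}\|\nabla f(x_i)\|^2=O(\log t/\sqrt t).$$

### 3.3 Lower Bounds

Fix $K\ge1$. Say that an algorithm is *$(H,\delta)$-adaptive up to time $T$* if, for every convex $f$ with $\Delta(x_1)\le1$ and every oracle satisfying Assumption 2.1,

$$\mathbb P\Big(\Delta(x_t)\le K\big[\omega_f\big(\sqrt{H/t}\big)+t^{-2}\big]\text{ for all }t\le T\Big)\ge1-\delta.\tag{1}$$

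The algorithm may be randomized and may know $T$. In the next two theorems, $c>0$ and the threshold for $T$ depend only on $K$.

**Theorem 3.6 (all algorithms).** *Let $T$ be large, $T^{-K}\le\delta\le1/10$, $Q=1$, and $\mathcal X=\{x\in\mathbb R^T:x\ge0,\ \|x\|_1\le1\}$. Every algorithm that is $(H,\delta)$-adaptive up to time $T$ has*

$$H\ge c\log T\log(1/\delta).$$

Take $q=2$, $a=1$ and $K$ a large constant. Within this range of $\delta$, ExitGrad-HB has the optimal $H$ up to a constant whenever $\delta\le1/\log T$. When $\delta$ is polynomially small in $T$, ExitGrad-SGD is optimal as well. At fixed confidence, however, no stepsize rule can match momentum.

**Theorem 3.7 (all scalar stepsizes).** *Let $T$ be large, $Q=6$, $\mathcal X=\mathbb R^{T+2}$ and $x_1=0$. Let $x_{t+1}=x_t-\eta_tg_t$, where $\eta_t\ge0$ is any function of $g_1,\dots,g_t$. If this method is $(H,1/10)$-adaptive up to time $T$, then $H\ge c\log^{3/2}T$.*

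The last result covers all fixed schedules, AdaGrad-Norm and every version of (FlexAdaGrad-Norm). On $\mathcal X=[-1,1]^2$, start from $x_1=(1/2,0)$ and use the oracle

$$g=\nabla f(x)\pm\sqrt{1-\|\nabla f(x)\|^2}\;e,\tag{2}$$

where the sign is fair and $e$ is a unit vector orthogonal to $\nabla f(x)$.

**Theorem 3.8 (stepsizes based on norms).** *Run projected SGD with $\eta_t\ge0$ a function of $\|g_1\|,\dots,\|g_t\|$. Suppose that for $f(x)=\|x\|^2/4$ we have $\Delta(x_t)=O(t^{-\alpha})$ with positive probability, where $0<\alpha<1$. Then for every $\alpha'>1-\alpha$ there is a smooth convex function on which $t^{\alpha'}\Delta(x_t)\to\infty$.*

For such rules the strongly convex and convex exponents sum to at most $1$. ExitGrad attains $1$ and $1/2$ together, up to logarithms.

## 4 Conclusion and Future direction

**Conclusion.** A single run can keep its last iterate near the local minimax benchmark for every convex function and at every time. The displacement of the iterates supplies the information that gradient norms lack. At high confidence, the exact cost in sample size is a factor of order $\log t\log(1/\delta)$.

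**Future direction.** At fixed $\delta$ our bounds do not match exactly. The optimal factor lies between $\log t$ and $\log t\log\log t$ for general algorithms, and between $\log^{3/2}t$ and $\log^2t$ for scalar stepsizes. Theorems 3.6 and 3.7 use high dimension and time-dependent oracles. Our method needs the bound $Q$, its constants are not optimized, and we have not tested it numerically.

## REFERENCES

Anonymous. AdaGrad converges in a robust sense: Almost sure last-iterate rates under any stopping time. Manuscript under review, n.d.

Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.

K. Chen, Y. Feng, and T. Wang. Revisiting stochastic gradient descent for strongly convex objectives: Tight uniform-in-time bounds. *Systems & Control Letters*, 212:106419, 2026.

R. Chen, M. Menickelly, and K. Scheinberg. Stochastic optimization using a trust-region method and random models. *Mathematical Programming*, 2018.

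A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

F. de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 2015.

C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.

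A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870v3, 2026.

R. Li, K. Chen, and T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.

Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *JOTA*, 2015.

W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

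S. Pesme, A. Dieuleveut, and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.

O. Sebbouh, R. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*, 2025.

Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.

## A Technical lemmas

Write $s_i=\mathbb E_i[g_i]$. The first lemma is standard (see Fan et al., 2015).

**Lemma A.1.** *Let $w_i$ be predictable with $\|w_i\|\le1$, and let $v\ge Q^2\ell$. With probability at least $1-e^{-\ell}$,*

$$\sum_{i<j}\langle s_i-g_i,w_i\rangle\le3\sqrt{v\ell}\qquad\text{for every $j$ with }\sum_{i<j}\|g_i\|^2\le2v.$$

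*Proof.* Put $Y_i=\langle g_i,w_i\rangle$ and $\lambda=\frac12\sqrt{\ell/v}$, so that $|\lambda Y_i|\le1/2$. We have $e^{-y-y^2}\le1-y$ for $|y|\le1/2$. Hence

$$\exp\sum_{i<j}\big(\lambda(\mathbb E_iY_i-Y_i)-\lambda^2Y_i^2\big)$$

is a supermartingale. By Ville's inequality it stays below $e^\ell$ with probability at least $1-e^{-\ell}$. On that event the sum in the statement is at most $2v\lambda+\ell/\lambda=3\sqrt{v\ell}$. □

**Lemma A.2.** *Run projected SGD with constant stepsize $\eta$ up to a stopping time $N\le n$, and let $e^\ell\ge4n$. With probability at least $1-e^{-\ell}$,*

$$f(z_j)\le f(z_i)+5\eta Q^2\ell\qquad\text{for all }0\le i<j\le N.$$

*Proof.* Rescale so that $\eta=Q=1$, and fix $i<j\le n$. Set $p_i=z_i$ and define

$$m_t=j-t+2,\qquad d_t=z_t-p_t,\qquad p_{t+1}=p_t+\frac2{m_t}d_t,\qquad\Psi_t=f(p_t)+\frac{\|d_t\|^2}{m_t-1}.$$

Let $i\le t<\min\{j,N\}$ and $m=m_t$. Convexity gives $f(p_{t+1})\le f(p_t)+\frac2m\langle s_t,d_t\rangle$. Since $p_{t+1}\in\mathcal X$, we also have $\|d_{t+1}\|\le\|(1-\frac2m)d_t-g_t\|$. Therefore

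$$\Psi_{t+1}-\Psi_t\le\frac2m\langle s_t-g_t,d_t\rangle-\frac2{m^2}\|d_t\|^2+\frac1{m-2}.$$

Hoeffding's lemma gives $\mathbb E_te^{\Psi_{t+1}-\Psi_t}\le e^{1/(j-t)}$. Iterating yields $\mathbb E[e^{\Psi_j-\Psi_i}\mathbf 1_{\{j\le N\}}]\le en$.

Now $\Psi_i=f(z_i)$. The iterate $z_j$ has a subgradient of norm at most $1$, so

$$\Psi_j\ge f(z_j)-\|d_j\|+\|d_j\|^2\ge f(z_j)-\tfrac14.$$

Markov's inequality and a union bound over at most $n^2$ pairs give a failure probability of at most $e^{5/4}n^3e^{-5\ell}\le e^{-\ell}$. □

## B Proof of Section 2

*Proof of Proposition 2.4.* By compactness, some $u$ attains $\omega_f(Q/(6\sqrt t))$. It minimizes $f-\langle s,\cdot\rangle$ for some $\|s\|\le Q/(6\sqrt t)$. We may assume $s\ne0$, since otherwise $\Delta(u)=0$. Put $\tilde f=f-2\langle s,\cdot\rangle$. Then $u$ minimizes $f+\tilde f$, so at every point the gaps of $f$ and $\tilde f$ sum to at least $\Delta(u)$.

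Both oracles return $f'(x)+\frac Q2\xi s/\|s\|$, where $f'$ is a fixed subgradient selection and $\xi=\pm1$. The mean of $\xi$ is $0$ for $f$ and $-4\|s\|/Q$ for $\tilde f$. The relative entropy of the second transcript with respect to the first is at most $16t\|s\|^2/Q^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence the two expected errors sum to at least $\Delta(u)/2$. □

## C Proof of Section 3

### C.1 Proof of Section 3.1

*Proof of Proposition 3.1.* Put $\varepsilon=126\Gamma/n$. Let $u$ be the minimizer of least norm of the coercive function $f+\varepsilon\|\cdot-x\|$ on $\mathcal X$. It is determined at the start of the round. By the triangle inequality it is $\varepsilon$-stationary. Thus

$$\Delta(u)\le\omega_f(\varepsilon),\qquad\varepsilon\|x-u\|\le f(x)-f(u).\tag{3}$$

**Step 1: regret.** For $1\le j\le N$ define $\mathcal R_j(p)=\sum_{i<j}\langle s_i,z_i-p\rangle$. The stopping rule ensures that $\|z_i-x\|<r$ for $i<N$ and that $\sum_{i<N}\|g_i\|^2\le v+Q^2\le2v$. The usual projection inequality gives, for $p\in\mathcal X$,

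$$\sum_{i<j}\langle g_i,z_i-p\rangle\le\frac{\|x-p\|^2-\|z_j-p\|^2}{2\eta}+\eta v.$$

Apply Lemma A.1 to $w_i=(z_i-x)/r$, and also to the unit vector along $x-u$ if $u\ne x$. Note that $\eta v\le r\Gamma=n\beta$. With probability at least $1-2e^{-\ell_k}$, for $p\in\{x,u\}$ and all $j\le N$,

$$\mathcal R_j(p)\le\frac{\|x-p\|^2-\|z_j-p\|^2}{2\eta}+4n\beta+3\Gamma\|x-p\|.\tag{4}$$

**Step 2: from regret to the last iterate.** Let $\bar y_j=y_{j-1}$ for HB and $\bar y_j=z_j$ for SGD, so that $x^+=\bar y_N$. We claim that

$$(n+j)\big(f(\bar y_j)-\beta\big)\le nf(x)+jf(p)+\mathcal R_j(p).\tag{5}$$

For HB we have $z_i=y_i+(n+i)(y_i-y_{i-1})$. Convexity gives

$$(n+i+1)f(y_i)-(n+i)f(y_{i-1})-f(p)\le\langle s_i,z_i-p\rangle,$$

and summing proves (5).

For SGD we have $\eta Q^2\ell_k=n\beta Q^2/(60v)\le\beta/60$. By Lemma A.2, outside a further event of probability $e^{-\ell_k}$, we have $f(z_j)-\beta\le f(z_i)$ for all $i<j\le N$. Sum this over $i<j$ and add $n$ copies of the case $i=0$. Since $\sum_{i<j}(f(z_i)-f(p))\le\mathcal R_j(p)$, this proves (5).

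**Step 3: the three conclusions.** By (4), $\mathcal R_j(x)\le4n\beta$. Hence (5) with $p=x$ proves part 1.

On exit, $\|z_N-x\|^2/(2\eta)\ge30r\Gamma=30n\beta$, so $\mathcal R_N(x)\le-26n\beta$. Since $n+N\le2n$, inequality (5) gives $f(x^+)\le f(x)+\beta-13\beta$. This is part 2.

In a quiet round, $\|x-u\|^2-\|z_n-u\|^2\le2r\|x-u\|$. By (3) and (4),

$$\frac{\mathcal R_n(u)}n\le4\beta+\frac{63\Gamma}n\|x-u\|\le4\beta+\frac{f(x)-f(u)}2.$$

Now (5) gives $f(x^+)\le\frac34f(x)+\frac14f(u)+3\beta$. Together with (3), this is part 3. □

### C.2 Proof of Section 3.2

*Proof of Theorems 3.2 and 3.3.* We have $\sum_k3R_ke^{-\ell_k}\le\sum_k\delta/(2k^2)<\delta$. We work on the event that Proposition 3.1 holds in every round. Put $\kappa=1+\Delta(x_1)/a$.

**Step 1: the potential.** Let $\Phi=\Delta(x)+12\beta$, evaluated between rounds. By parts 1 and 2 of the proposition, no round increases $\Phi$, and every iterate of a round has gap at most the value of $\Phi$ at its start. The start of epoch $k$ adds $12a4^{-qk}$ to $\Phi$. Hence at all times

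$$\Phi\le\Delta(x_1)+4a\le4a\kappa.\tag{6}$$

Let $\bar\varepsilon$ be any number with $\omega_f(\bar\varepsilon)<\infty$. By part 3, a quiet round with $126\Gamma/n\le\bar\varepsilon$ satisfies

$$\Phi^+-\omega_f(\bar\varepsilon)\le\tfrac34\big(\Phi-\omega_f(\bar\varepsilon)\big).\tag{7}$$

**Step 2: many rounds are quiet.** Suppose epoch $k$ has $E$ exits, $U$ noisy rounds and $F$ quiet rounds. The risk level starts at $a4^{-qk}$ or more, and by (6) it ends below $a\kappa$. Thus

$$E-U-F\le2qk+\log_2\kappa.$$

A noisy round requires $v<nQ^2$, and only quiet rounds reduce $v$. Thus $U\le F+k+1$. Since $E+U+F=60qk$, these two inequalities give

$$F\ge13.5qk-\tfrac14\log_2\kappa.$$

**Step 3: many quiet rounds have a small budget.** For SGD, let $\bar v$ be the constant budget of the epoch. For HB, let $S$ be the sum of $\|g_i\|^2$ over the epoch and put $\bar v=\max\{Q^2\ell_k,16S/R_k\}$.

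Consider a quiet round with $v>\bar v$. It halves the budget, so it can be matched with its own earlier noisy round that raised the budget from $v/2$ to $v$. That noisy round contributed more than $8S/R_k$ to $S$. Hence there are at most $R_k/8=7.5qk$ quiet rounds with $v>\bar v$.

At least $6qk-\frac14\log_2\kappa$ rounds therefore satisfy (7) with $\bar\varepsilon=\bar\varepsilon_k:=126\sqrt{\bar v\ell_k}/2^k$. Since $(3/4)^6<1/4$, the epoch ends with

$$\Phi\le\omega_f(\bar\varepsilon_k)+4a\kappa^24^{-qk}.$$

This is also trivially true if the modulus is infinite. Every iterate of epoch $k+1$ thus satisfies

$$\Delta(x_t)\le\omega_f(\bar\varepsilon_k)+7a\kappa^24^{-qk}.\tag{8}$$

**Step 4: conversion to time.** In epoch 1 we have $t\le120q$, and (6) suffices. If $t$ lies in epoch $k+1$, then $t\le8R_k2^k\le480q\,4^k$. So the last term of (8) is at most $\zeta_t$.

Let $j$ be the least positive integer with $8R_j2^j\ge t$. Then $j\le k$ and $j\le\log_2(2t)$, so $R_j\ell_j\le CH_t$. The sequence $\ell_i/2^i$ is nonincreasing. For HB it follows that

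$$\bar\varepsilon_k\le\frac{126}{2^j}\max\Big\{Q\ell_j,\,4\sqrt{S_t\ell_j/R_j}\Big\}\le C\,\frac{QH_t+\sqrt{H_tS_t}}t.$$

For SGD the same reasoning gives $\bar\varepsilon_k\le CQ\max\{\sqrt{H_t/t},H_t/t\}$. This proves Theorem 3.3 when $H_t\le t$. When $H_t>t$ the claim is trivial, because every iterate is $Q$-stationary. □

*Proof of Corollary 3.4.* By the Borel–Cantelli lemma, almost surely Proposition 3.1 holds in every round from some epoch on. Then (6) holds with a finite random $\kappa$, and the rest of the proof applies to all later epochs. The three rates follow from Remark 2.3 and $S_t\le Q^2t$. □

*Proof of Proposition 3.5.* Let $D\ge1$ bound the diameter of the trajectory. We consider epochs late enough that $n\ge\ell_k$.

A round can exit only if $r\le D$. So an epoch that starts with radius $r_0$ ends with radius at most $\max\{2D,2^{-R_k}r_0\}$. A change of epoch turns a radius $r$ into at most $2r+o(1)$. Hence eventually $r\le5D$ in every round. Also $r_0\ge a4^{-qk}/Q$, so the rounds of a late epoch cannot all exit. Every late epoch therefore contains a quiet round.

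By Hoeffding's lemma, Ville's inequality and Borel–Cantelli, almost surely all late rounds satisfy

$$\sum_{i<N}\langle\nabla f(z_i),\nabla f(z_i)-g_i\rangle\le\frac12\sum_{i<N}\|\nabla f(z_i)\|^2+Q^2\ell_k.$$

In a quiet round, put $\gamma=\min_{i<n}\|\nabla f(z_i)\|$ and $e_k=\Gamma/n=Q\sqrt{\ell_k/n}$. Smoothness gives $f(z_0)-f(z_n)\le r(\gamma+2Mr)$. Sum the descent inequality over the round and divide by $\eta n=r/(60e_k)$ to obtain

$$\tfrac12\gamma^2\le60e_k(\gamma+2Mr)+\tfrac M2\eta Q^2+e_k^2.$$

Since $\eta Q^2\le re_k$ and $r\le5D$, we get $\gamma^2=O(e_k)$. Step 4 above shows that $e_k=O(\log t/\sqrt t)$ for $t$ in epoch $k+1$. □

### C.3 Proof of Section 3.3

Property (1) becomes weaker as $H$ grows. In the next two proofs we may therefore suppose that it holds with $H$ equal to the claimed lower bound, and derive a contradiction for small $c$. In particular $H\to\infty$ and $H=O(\log^2T)$. Put

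$$\varepsilon=2\sqrt{H/T},\qquad T_0=\lfloor T^{2/5}\rfloor.$$

Then $\varepsilon T_0=o(1)$, and

$$t^{-2}\le\varepsilon\theta\qquad\text{for }t>T_0\text{ and }\theta\ge T^{-1/5}.\tag{9}$$

*Proof of Theorem 3.6.* The algorithm must travel along a gentle slope, and at every scale of distance it must rule out a hidden wall.

**Step 1: the instances.** Fix a coordinate $I$, to be chosen below. Write $u$ for the $I$-th coordinate of $x$, and $u_t$ for that of $x_t$. The reference function is $f_\infty(x)=-\varepsilon u$. For $\theta\in[T^{-1/5},1/4]$, let $f_\theta(x)=\varepsilon\theta\,\phi(u/\theta)$, where $\phi(1)=0$ and

$$\phi'(y)=-1\quad(y<1),\qquad\phi'(y)=\min\Big\{(2-y)_+^{-2},\frac1{2\varepsilon}\Big\}\quad(y\ge1).$$

All these functions are convex, and their derivative $m$ in $u$ lies in $[-1/2,1/2]$. For $y\ge1$ we have $\phi\ge\sqrt{\phi'}-1$, with equality where $\phi'<1/(2\varepsilon)$.

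For $t\le T_0$ the oracle returns $\operatorname{sign}(m)e_I$ with probability $|m|$, and $0$ otherwise. For $t>T_0$ it returns $\pm e_I$ with mean $me_I$. Denote the laws of the run by $\mathbb P_\infty$ and $\mathbb P_\theta$.

**Step 2: the reference run.** Let $B$ be the event that $u_t<T^{-1/5}$ for all $t\le T_0$. Under $\mathbb P_\infty$, the first $T_0$ answers are all zero with probability $1-o(1)$. The queries made after zero answers do not depend on $I$. Each has at most $T^{1/5}$ coordinates of size $T^{-1/5}$ or more. Averaging over the $T$ choices of $I$, we can fix $I$ with $\mathbb P_\infty(B)\ge0.9$.

On $\mathcal X$ we have $\|e_I-x\|\le\sqrt2(1-u)$, so $\omega_{f_\infty}(\sqrt{H/T})=0$. Hence (1) forces $u_T\ge1/2$ with $\mathbb P_\infty$-probability at least $0.9$.

**Step 3: unsafe queries.** Let $T_0<t\le T$ and $\rho_t=(T/t)^{1/4}$. A point with $u\le\theta$ has $f_\theta\le\varepsilon\theta$. At a point with $u>\theta$ we can decrease $u$ within $\mathcal X$, so the point is $\sqrt{H/t}$-stationary only if $\phi'(u/\theta)\le\rho_t^2/2$. Therefore

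$$\omega_{f_\theta}\big(\sqrt{H/t}\big)\le\varepsilon\theta\rho_t.$$

By (9), the inequality in (1) implies $\phi(u_t/\theta)\le2K\rho_t$, and hence $\phi'(u_t/\theta)\le(3K\rho_t)^2$. For large $T$ this bound is below $1/(2\varepsilon)$, so it says that

$$u_t/\theta\le2-\frac1{3K\rho_t}.\tag{10}$$

Let $A_\theta$ be the event that $B$ holds and (10) fails for some $t\in(T_0,T]$. We have shown $\mathbb P_\theta(A_\theta)\le\delta$. Step 2 gives $\mathbb P_\infty(A_\theta)\ge0.8$.

**Step 4: counting information.** Stop the transcript at the first query that violates $B$ or (10), before that query is answered, and at time $T$ at the latest. Let $\mathcal D_\theta$ be the relative entropy of its law under $\mathbb P_\infty$ with respect to its law under $\mathbb P_\theta$. The stopped transcript determines $A_\theta$, so

$$\mathcal D_\theta\ge0.8\log(1/\delta)-\log2\ge0.4\log(1/\delta).\tag{11}$$

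The two oracles agree when $u_t<\theta$. This covers every answered query with $t\le T_0$. Two signs with means $m,m'\in[-1/2,1/2]$ have relative entropy at most $\frac43(m-m')^2$. The chain rule gives

$$\mathcal D_\theta\le6\varepsilon^2\sum_{T_0<t\le T}\mathbb E_\infty\Big[(2-u_t/\theta)^{-4}\,\mathbf 1\Big\{1\le\frac{u_t}\theta\le2-\frac1{3K\rho_t}\Big\}\Big].$$

Integrate against $d\theta/\theta$ and substitute $y=u_t/\theta$. The $t$-th expectation contributes at most $(3K\rho_t)^3/3$.Since $\sum_{t\le T}\rho_t^3\le4T$,

$$\int_{T^{-1/5}}^{1/4}\mathcal D_\theta\,\frac{d\theta}\theta\le216K^3\varepsilon^2T=864K^3H.$$

By (11), the left side is at least $\frac1{15}\log T\log(1/\delta)$ for large $T$. This is a contradiction if $c=1/(13000K^3)$. □

*Proof of Theorem 3.7.* **Step 1: the instances.** Write $x=(u,h,y_1,\dots,y_T)$ and $w=\lfloor\frac1{10}\log_2T\rfloor$. Split the times $T_0<t<T$ into consecutive windows of length $w$, the last possibly shorter. Mark each window independently with probability $T^{-4/5}$. For $\theta\in[T^{-1/5},1]$ let

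$$f_\theta(x)=\max\{\varepsilon(\theta-u),\,u-\theta,\,\varepsilon\theta-u\}+|h|+\max_{W\text{ marked}}\|y_W\|,$$

where an empty maximum is zero. Its minimum is $0$.

With probability $1-o(1)$ at most $T^{1/5}$ windows are marked. In that case, for $\varepsilon'<T^{-1/10}$, an $\varepsilon'$-stationary point has $0\le u\le\theta$, $h=0$, and $y_W=0$ for every marked $W$. To see the last condition, shrink all marked blocks at once. Thus $\omega_{f_\theta}(\varepsilon')\le\varepsilon\theta$, and the modulus vanishes if $\varepsilon'<\varepsilon$. By (9), the event in (1) then implies

$$f_\theta(x_t)\le2K\varepsilon\theta\qquad(T_0<t\le T).\tag{12}$$

**Step 2: the oracle.** Up to time $T_0$ it returns $-e_u$ with probability $\varepsilon$ and $0$ otherwise. If it gives a nonzero answer in this period, it uses exact subgradients from then on. This has probability $o(1)$, and we discard that event.

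At a time $t$ in window $W$, select a subgradient $s_t$ of $f_\theta$ using only the marks of $W$ and of earlier windows. This is valid because later blocks are still zero. Let $s_t'$ be the selection that would be made if $W$ were unmarked. Give both vectors the same $u$- and $h$-components, with $u$-component $-\varepsilon$ when $0\le u<\theta$.

A fair coin chooses between $s_t'$ and $2s_t-s_t'$. The oracle adds $\pm(2e_h+e_{y_t})$ with an independent fair sign. The answer is unbiased and has norm at most $6$.

**Step 3: few windows use large steps.** Call $W$ *heavy* if $\sum_{t\in W}\eta_t>2K\varepsilon\theta\sqrt w$. Call it *caught* if it is heavy and marked and all its coins choose $s_t'$. A caught window ends with

$$\|y_W\|=\Big(\sum_{t\in W}\eta_t^2\Big)^{1/2}>2K\varepsilon\theta,$$

which violates (12).

The mark of $W$ is independent of the past. A marked window whose coins all choose $s_t'$ evolves exactly like an unmarked one. Therefore

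$$\mathbb P(W\text{ caught}\mid\text{past})\ge T^{-9/10}\,\mathbb P(W\text{ heavy and unmarked}\mid\text{past}).$$

Summing shows that the expected number of heavy unmarked windows before the first catch is at most $T^{9/10}$. Hence, with probability at least $0.9-o(1)$, inequality (12) holds and at most $T^{0.95}$ windows are heavy.

The $h$-component of $g_t$ has absolute value at least $1$, so (12) gives $\eta_t\le4K\varepsilon\theta$. On the event just described, any $m$ consecutive steps between $T_0$ and $T$ therefore have total stepsize at most

$$2K\varepsilon\theta\big(m/\sqrt w+T^{0.96}\big).\tag{13}$$

**Step 4: every scale takes long to cross.** Let $\tau(\theta)$ be the first time at which $u_t\ge\theta$. Before that time, a step increases $u$ by $\varepsilon\eta_t$. If (13) holds and $\tau(\theta)\le T$, then for large $T$

$$\tau(\theta)-\tau(\theta/2)\ge m_0:=\frac{\sqrt w}{8K\varepsilon^2}.$$

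The runs on $f_\theta$ and $f_1$ agree until $\tau(\theta)$. So on $f_1$, the probability that $\tau(\theta)\le T$ and this inequality fails is at most $0.1+o(1)$. Also, $\omega_{f_1}(\sqrt{H/T})=0$ and (1) give $\tau(1/2)\le T$ with probability at least $0.9-o(1)$.

There are at least $w$ dyadic values of $\theta$ in $[T^{-1/5},1/2]$, and their crossing periods are disjoint. Taking expectations on the event $\{\tau(1/2)\le T\}$ gives $T\ge wm_0/2$. Thus $H\ge w^{3/2}/(64K)$, a contradiction for small $c$. □

*Proof of Theorem 3.8.* The oracle (2) always has norm $1$. The rule therefore uses one deterministic schedule $(\eta_t)$ on every function.

**The quadratic forces small steps.** For some $B$, the event that $\|x_t\|^2\le Bt^{-\alpha}$ for all $t$ has probability $\pi>0$. On it the projection is eventually inactive, so $\eta_t\le2\sqrt{Bt^{-\alpha}}$ for large $t$.

Fix a large $T$ and put $b=BT^{-\alpha}$. If $t\ge T$ and $\|x_t\|^2\le b$, then $\|x_{t+1}\|^2\le9b$ and

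$$\mathbb E_t\|x_{t+1}\|^2=(1-\eta_t)\|x_t\|^2+\eta_t^2.$$

Sum over $T\le t<2T$, stopping when $\|x_t\|^2$ first exceeds $b$. With $\Sigma=\sum_{T\le t<2T}\eta_t$, we obtain

$$9b\ge\pi\sum_{T\le t<2T}\eta_t^2-b\Sigma\ge\frac{\pi\Sigma^2}T-b\Sigma.$$

Thus $\Sigma\le\max\{9,2bT/\pi\}$. Summing over dyadic $T$ gives $\sum_{i<t}\eta_i=O(t^{1-\alpha})$.

**Small steps fail on a flat function.** Let $u$ be the first coordinate, and take $f(x)=\lambda u^p$ with $p>2$ even. Choose $\lambda>0$ so that $2p^2\lambda\max\{1,\sup_t\eta_t\}\le1$. Then $u_{t+1}=u_t(1-\lambda p\eta_tu_t^{p-2})$. Bernoulli's inequality gives

$$u_{t+1}^{-(p-2)}\le u_t^{-(p-2)}+\eta_t.$$

Hence $\Delta(x_t)\ge c'\,t^{-(1-\alpha)p/(p-2)}$ for some $c'>0$. Choose $p$ so large that $(1-\alpha)p/(p-2)<\alpha'$. □
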